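\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\sym}{\mathrm{Sym}_n}
\newcommand{\pos}{\mathrm{Sym}_n^{+}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A calculus proof of the general version of Price's theorem\\[1ex]
\large Differentiating Gaussian expectations of tempered distributions\\
by using the heat equation twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\phi_\Sigma$ be the centered Gaussian density on $\R^n$ with positive definite
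covariance matrix $\Sigma$, and let $g$ be a tempered distribution.
Price's theorem, in the general form due to Voigtlaender, says that
$\langle g,\phi_\Sigma\rangle$ is a smooth function of $\Sigma$, and that each derivative
in $\Sigma$ amounts to two distributional derivatives of $g$.
Voigtlaender's proof combines the Fourier transform, the structure theorem for tempered
distributions, and differentiation under the integral sign.

We prove the same statement in less than a page, with none of these tools and without
any integral.
The heat equation for $\phi_\Sigma$ is used twice in Taylor's formula: once to identify the
linear term, and once to turn the remainder into spatial derivatives of a Gaussian,
which are bounded by rescaling.
From distribution theory we need only the definitions.
\end{abstract}

\section{Introduction}

We begin by stating the theorem and then explain what makes the new proof short.
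Section~\ref{sec:comparison} describes the earlier proofs and the origin of our ingredients,
and Section~\ref{sec:example} recalls a classical example in which distributions are needed.
The proof itself is in Section~\ref{sec:proof} and relies only on the definitions that follow.

\subsection{The general version of Price's theorem}

We keep the notation of \cite{Voigtlaender}.
Thus $\sym$ is the space of real symmetric $n\times n$ matrices, and $\pos$ is its open subset
of positive definite matrices.
A random vector $X_\Sigma\sim N(0,\Sigma)$ with $\Sigma\in\pos$ has the density
\begin{equation}\label{eq:density}
  \phi_\Sigma(x)
  =(2\pi)^{-n/2}\exp\Bigl(-\tfrac12\log\det\Sigma-\tfrac12\,x^T\Sigma^{-1}x\Bigr).
\end{equation}
The Schwartz space $\Sch(\R^n)$ consists of the smooth functions $f:\R^n\to\CC$ for which
all the norms
\begin{equation}\label{eq:norms}
  \|f\|_N:=\max_{|\alpha|\le N}\ \sup_{x\in\R^n}\,(1+|x|)^N\,|\partial^\alpha f(x)|,
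  \qquad N\in\N_0,
\end{equation}
are finite.
It contains $\phi_\Sigma$, whose derivatives are polynomial multiples of $\phi_\Sigma$.
A \emph{tempered distribution} $g\in\Sch'(\R^n)$ is a linear functional on $\Sch(\R^n)$
such that, for some $C$ and $N$,
\begin{equation}\label{eq:tempered}
  |\langle g,f\rangle|\le C\,\|f\|_N\qquad\text{for all } f\in\Sch(\R^n).
\end{equation}
Its derivatives are defined by
$\langle\partial^\alpha g,f\rangle:=(-1)^{|\alpha|}\langle g,\partial^\alpha f\rangle$
and are again tempered.
The function to be differentiated is
\[
  \Phi_g:\pos\to\CC,\qquad \Phi_g(\Sigma):=\langle g,\phi_\Sigma\rangle .
\]
If $g$ is a measurable function of polynomial growth, then $\Phi_g(\Sigma)=\E[g(X_\Sigma)]$.

The entries on and above the diagonal serve as coordinates on $\sym$.
Put $I:=\{(i,j):1\le i\le j\le n\}$.
For $A\in\R^I$, let $\Omega(A)$ be the symmetric matrix with $\Omega(A)_{i,j}=A_{i,j}$
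for $i\le j$, and let $U:=\Omega^{-1}(\pos)$.
With $e_1,\dots,e_n$ the unit vectors of $\R^n$, attach to each $\beta\in\N_0^I$ the quantities
\[
  \beta_\flat:=\sum_{(i,j)\in I}\beta(i,j)\,(e_i+e_j)\in\N_0^n,
  \qquad
  |\beta|_\shortparallel:=\sum_{i=1}^n\beta(i,i).
\]

\begin{thm}[{Voigtlaender \cite[Theorem~1]{Voigtlaender}}]\label{thm:price}
For every $g\in\Sch'(\R^n)$, the function $\Phi_g\circ\Omega$ is smooth on $U$, and
\begin{equation}\label{eq:price}
  \partial^\beta(\Phi_g\circ\Omega)(A)
  =(1/2)^{|\beta|_\shortparallel}\,
   \bigl\langle\partial^{\beta_\flat}g,\ \phi_{\Omega(A)}\bigr\rangle
  \qquad\text{for all } A\in U \text{ and } \beta\in\N_0^I .
\end{equation}
\end{thm}

\subsection{Relevance of the new proof}

Formally, \eqref{eq:price} results from applying $g$ to the heat equation for the Gaussian
density, which converts one derivative in $\Sigma$ into two derivatives in $x$.
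All the work lies in showing that $g$ commutes with differentiation in $\Sigma$.

Our point is that the heat equation does this work too.
Applied a second time, it converts the Taylor remainder in $\Sigma$ into fourth derivatives
in $x$.
So it suffices to know that $\|\phi_\Sigma\|_{N+4}$ is locally bounded in $\Sigma$, and this holds
because every $\phi_\Sigma$ is a rescaling of one fixed Schwartz function.
Higher derivatives require no further estimate, since each first derivative of $\Phi_g$ is again
of the form $\Phi_h$ with $h$ tempered.

\section{Comparison with the earlier proofs}\label{sec:comparison}

Price \cite{Price} found the formula for products $g_1(x_1)\cdots g_n(x_n)$.
McMahon \cite{McMahon} and Papoulis \cite{Papoulis} treated general functions of two variables,
and Brown \cite{Brown} treated off-diagonal derivatives in any dimension.
As explained in \cite[Section~2]{Voigtlaender}, these papers leave the meaning of the
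derivatives of $g$ unspecified.
The later arguments closest to ours are of two kinds.

\begin{itemize}
\item Vladimirov \cite[Section~II]{Vladimirov} differentiates $\int g\,\phi_\Sigma$ under the
  integral sign, inserts the heat equation, and integrates by parts.
  This is short, but it assumes $g\in C^{2k}$, with a growth condition, for derivatives of
  order $k$.
  Lin, Khan and Schmidt \cite{LKS} weaken the smoothness needed for first derivatives to $C^1$
  with a gradient that is locally absolutely continuous on lines, and they assume that
  differentiation and integration may be interchanged.
  Neither result covers Theorem~\ref{thm:price}, or even the example of
  Section~\ref{sec:example}.

\item Voigtlaender \cite[Section~4]{Voigtlaender} gives the only earlier proof for all tempered
  distributions that we know of.
  He passes to the Fourier transform $\widehat g$ and uses the structure theorem to write it as
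  a finite sum of derivatives of continuous functions of polynomial growth.
  He then describes all mixed derivatives of the Gaussian characteristic function, in the
  covariance and the frequency, and constructs locally uniform integrable majorants.
  Finally he differentiates under the integral sign and transforms back.
  Our proof uses none of these steps; the rescaling bound \eqref{eq:bound} is the only estimate
  of a Gaussian that it needs.
\end{itemize}

Our ingredients are classical.
The heat equation \eqref{eq:heat} is often named after Plackett \cite{Plackett}, and we verify it
by the same computation as in \cite{Vladimirov}.
Inserting Taylor's formula into the continuity estimate of a distribution is the textbook way of
differentiating with respect to a parameter; see \cite[Theorem~2.1.3]{Hormander}, where the
test functions have their supports in a fixed compact set.
For Schwartz functions that method calls for weighted bounds on mixed derivatives in the
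parameter and in $x$.
We avoid computing these by expressing the remainder through the square of the generator,
a device familiar from operator semigroups \cite[Section~1.2]{Pazy}.
The contribution of this note is to combine these ideas into a complete elementary proof of
Theorem~\ref{thm:price}.
No result of the works just cited is assumed in it.

\section{An example in which distributions are needed}\label{sec:example}

The following formula goes back to Sheppard \cite{Sheppard}, and deriving it by differentiation
is a standard use of Price's theorem.
Here $g$ is a bounded function, but the derivative appearing in \eqref{eq:price} is a point mass.

\begin{cor}
Let $\rho\in(-1,1)$ and $(X,Y)\sim N(0,\Sigma_\rho)$, where
$\Sigma_\rho=\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$.
Then $\E[\sgn(X)\sgn(Y)]=\frac2\pi\arcsin\rho$.
\end{cor}

\begin{proof}
The function $g(x)=\sgn(x_1)\sgn(x_2)$ satisfies $\partial_1\partial_2g=4\delta_0$.
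By Theorem~\ref{thm:price},
\[
  \frac{d}{d\rho}\,\Phi_g(\Sigma_\rho)=4\,\phi_{\Sigma_\rho}(0)=\frac{2}{\pi\sqrt{1-\rho^2}},
\]
and $\Phi_g(\Sigma_0)=0$ by symmetry.
\end{proof}

\section{The proof of Theorem~\ref{thm:price}}\label{sec:proof}

For $H\in\sym$, write
\[
  L_H:=\frac12\sum_{i,j=1}^nH_{i,j}\,\partial_i\partial_j
  \quad\text{and}\quad
  |H|:=\sum_{i,j=1}^n|H_{i,j}|,
  \qquad\text{so that}\quad
  \|L_Hf\|_k\le|H|\,\|f\|_{k+2}.
\]
Fix $\Sigma\in\pos$ and choose $c>1$ such that the eigenvalues of $\Sigma$ lie in $(c^{-2},c^2)$.
For all sufficiently small $H$, the eigenvalues of $\Sigma+tH$ lie in this interval for every
$t\in[0,1]$.
Take such an $H$ and put $u_t:=\phi_{\Sigma+tH}$.
By \eqref{eq:density}, $u_t(x)$ is a smooth real function of $(t,x)$.

\medskip\noindent
\emph{Step 1: The heat equation.}
With $P:=(\Sigma+tH)^{-1}$, we have $\partial_tP=-PHP$ and
$\partial_t\log\det(\Sigma+tH)=\tr(PH)$, while
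$\partial_i\partial_ju_t=\bigl((Px)_i(Px)_j-P_{i,j}\bigr)u_t$.
Hence, pointwise,
\begin{equation}\label{eq:heat}
  \partial_tu_t=\tfrac12\bigl(x^TPHPx-\tr(PH)\bigr)\,u_t=L_Hu_t .
\end{equation}
As $L_H$ has constant coefficients, it follows that $\partial_t^2u_t=L_H^2u_t$.

\medskip\noindent
\emph{Step 2: Rescaling.}
We have $u_t(x)=\det(M)\,\phi_{\Id}(Mx)$ with $M:=(\Sigma+tH)^{-1/2}$.
The eigenvalues of the symmetric matrix $M$ lie in $(c^{-1},c)$, so $\det M\le c^n$,
$|M_{i,j}|\le c$, and $1+|x|\le c\,(1+|Mx|)$.
By the chain rule, each derivative in $x$ costs at most a factor $nc$.
Therefore
\begin{equation}\label{eq:bound}
  \|u_t\|_k\le c^n\,(nc^2)^k\,\|\phi_{\Id}\|_k\qquad\text{for all } k\in\N_0,
\end{equation}
and this bound depends on neither $t$ nor $H$.

\medskip\noindent
\emph{Step 3: Taylor's formula.}
Fix $x$ and $\alpha$, and apply Taylor's formula to the real function
$t\mapsto\partial^\alpha u_t(x)$.
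By Step~1, there is $\tau\in(0,1)$ with
\[
  \partial^\alpha\bigl(u_1-u_0-L_Hu_0\bigr)(x)=\tfrac12\,\partial^\alpha L_H^2u_\tau(x).
\]
Multiply by $(1+|x|)^N$ and take the supremum over $x$ and $|\alpha|\le N$.
In view of \eqref{eq:bound}, we get for every $N$ that
\[
  \|\phi_{\Sigma+H}-\phi_\Sigma-L_H\phi_\Sigma\|_N
  \le\sup_{0\le t\le1}\|L_H^2u_t\|_N
  \le|H|^2\sup_{0\le t\le1}\|u_t\|_{N+4}
  =O(|H|^2).
\]

\medskip\noindent
\emph{Step 4: Applying $g$.}
Since $\langle g,L_H\phi_\Sigma\rangle=\langle L_Hg,\phi_\Sigma\rangle$, Step~3 and
\eqref{eq:tempered} give
\[
  \Phi_g(\Sigma+H)=\Phi_g(\Sigma)+\Phi_{L_Hg}(\Sigma)+O(|H|^2)\qquad\text{as } H\to0 .
\]
The term $\Phi_{L_Hg}(\Sigma)$ is linear in $H$.
Thus $\Phi_g$ is differentiable on $\pos$, and in particular continuous.
An off-diagonal coordinate $A_{i,j}$ occurs twice in $\Omega(A)$ and a diagonal one occurs once, so
\[
  \frac{\partial}{\partial A_{i,j}}(\Phi_g\circ\Omega)=\Phi_{D_{i,j}g}\circ\Omega,
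  \qquad\text{where}\quad
  D_{i,j}:=\begin{cases}\partial_i\partial_j,& i<j,\\[2pt] \frac12\partial_i^2,& i=j.\end{cases}
\]
This holds for every tempered distribution, hence also for $D_{i,j}g$.
By induction, all partial derivatives of $\Phi_g\circ\Omega$ exist and are continuous on $U$.
Finally,
$\prod_{(i,j)\in I}D_{i,j}^{\beta(i,j)}=(1/2)^{|\beta|_\shortparallel}\,\partial^{\beta_\flat}$,
which gives \eqref{eq:price}.
\qed

\begin{rem}
The same proof allows faster growth of $g$.
Fix $0<p<2$, replace the weight $(1+|x|)^N$ in \eqref{eq:norms} by $e^{N|x|^p}$, and define test
functions, functionals and their derivatives as before, using the new norms.
Only \eqref{eq:bound} changes.
Since $|x|^p\le c^2|Mx|^p$, it becomes $\|u_t\|_k\le c^n(nc)^k\|\phi_{\Id}\|_m$ for any integer
$m\ge c^2k$, and the right side is finite because $p<2$.
So Theorem~\ref{thm:price} holds for these functionals as well.
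They include every measurable function with $|g(x)|\le Ce^{|x|^p}$.
This is the growth condition of \cite{Papoulis}, and it admits functions such as $e^{x_1}$ that
are not tempered.
\end{rem}

\end{document}
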